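# Monotone linear complementarity problems with a joint Gaussian chance constraint: a complexity threshold at probability one half

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C33, 90C15, 68Q25, 60E15.

*Key words and phrases.* Linear complementarity problems, joint chance constraints, global optimization, Ehrhard's inequality, computational complexity.

**ABSTRACT.** We study the global solution of linear complementarity problems (LCPs) in which feasibility and a relaxed complementarity condition must hold jointly with probability $p$. The uncertain data are nondegenerate Gaussian, and the mean of the LCP's matrix is positive semidefinite. This model can be nonconvex at every level $p$. We prove that it nevertheless has a fully polynomial randomized approximation scheme if $p$ is at least a fixed $p_0>1/2$ and the uncertain matrix entries lie in a fixed number of rows. The scheme allows a tolerance in both the probability and the relaxation parameter. The dimension and the correlations are arbitrary. The same task is NP-hard for every fixed $p<1/2$, even for a known matrix, and for every fixed $p$ if the number of uncertain rows is unbounded. The algorithm rests on a new concavity property of Gaussian probability functions, which confines the nonconvexity to a bounded number of computable directions.

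## 1. Introduction

The linear complementarity problem (LCP) asks for $z\ge0$ with $q+Mz\ge0$ and $z^\top(q+Mz)=0$. If $M$ is positive semidefinite, the problem is called monotone and can be solved in polynomial time (Cottle et al. 2009). A basic question about any model of uncertain LCPs is whether this tractability survives. For robust models, convex counterparts of monotone LCPs were derived by Xie and Shanbhag (2016) and Krebs and Schmidt (2022).

Henrion and Schmidt (2026) introduced LCPs with a joint chance constraint. They minimize $\rho$ subject to the condition that $q+Mz\ge0$ and $z^\top(q+Mz)\le\rho$ hold together with probability at least $p$. For Gaussian $q$ and a known monotone matrix, they prove convexity of a variant with two separate chance constraints. They leave the convexity of the joint model open and name uncertain matrices as a topic for further research.

The joint model combines two structures that are well understood on their own. Inequalities with random right-hand sides have log-concave probability functions (Prékopa 1995). A single bilinear inequality, in which the decision multiplies a Gaussian vector, gives a convex constraint for $p\ge1/2$ (Kataoka 1963; van de Panne and Popp 1963). Lubin et al. (2015) extended this to two-sided inequalities. For more general systems, the literature offers convexity under additional assumptions and above thresholds that depend on the data or the dimension (Henrion and Strugarek 2008; van Ackooij and Malick 2019; Laguel et al. 2022). Convexity cannot settle the joint model at a prescribed level, because it fails for some instance at every level; see Example 1.

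We therefore ask directly at which levels the joint model can be solved globally. Our contributions are the following.

(i) For Gaussian data, a monotone mean matrix, a fixed number of uncertain matrix rows, and levels $p\ge p_0>1/2$, we give a randomized algorithm that runs in time polynomial in the input size and the inverse tolerance. It applies more generally to Gaussian chance constraints with a fixed number of bilinear inequalities; see Section 2.

(ii) We show that, at such levels, the probability function is concave along changes of the bilinear inequalities in directions that have little influence on the event. This uses a version of Ehrhard's inequality that is stable under perturbations of the density; see Sections 3 and 4.

(iii) The influential directions depend on the unknown solution. We show that a bounded number of subspaces of bounded dimension suffices to capture them, and we compute these subspaces; see Sections 5 and 6.

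(iv) We prove NP-hardness for every fixed $p<1/2$, and for every fixed $p$ if the number of uncertain rows is unbounded; see Section 7.

Several ingredients come from earlier work. The argument along rays in Section 4 follows van Ackooij and Malick (2019), and the symmetrization is that of Ehrhard (1983). Second moments were used to detect the relevant directions of a convex set by Vempala (2010) and De et al. (2022). Enumerating a few nonconvex directions is familiar from quadratic programming (Vavasis 1992), and our termination argument resembles that of the weak regularity lemma (Frieze and Kannan 1999). Jiang and Xie (2020, Proposition 12) proved NP-hardness of a single Gaussian chance constraint with $p<1/2$ and arbitrary linear side constraints. We use the same source of hardness, norm maximization, but have to realize it within a monotone LCP.

## 2. Problem Statement and Main Results

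We write $|\cdot|$ for the Euclidean or Frobenius norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure on the space at hand.

### 2.1. The Joint Model

The model of Henrion and Schmidt (2026) is

$$\min_{z\ge0,\ \rho\ge0}\ \rho\quad\text{s.t.}\quad \varphi(z,\rho):=\mathbb P\big(q+Mz\ge0,\ z^\top(q+Mz)\le\rho\big)\ge p. \tag{1}$$

**Assumption 1.** *The vector formed by $q\in\mathbb R^n$ and the uncertain entries of $M$ equals its mean plus $L\xi$, where $\xi$ is standard Gaussian and $L$ is invertible. The matrix $\bar M=\mathbb EM$ is positive semidefinite, but not necessarily symmetric. All data are rational.*

**Example 1.** Let $p\in(0,1)$, $n=1$, $M=1$, and $q\sim\mathcal N(\Phi^{-1}(p),1)$. Then $(0,0)$ is feasible, and so is $(1,\rho)$ for large $\rho$. As $s\downarrow0$, however,
$$\varphi(s,s\rho)=\mathbb P(0\le q+s\le\rho)\to\mathbb P(0\le q\le\rho)<p.$$
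Hence the feasible set of (1) is not convex.

### 2.2. Main Results

**Theorem 2.** *Fix $p_0>1/2$ and $k\ge0$. Consider instances that satisfy Assumption 1 and whose uncertain matrix entries lie in at most $k$ rows. Let $p\ge p_0$, $\rho>0$, and $\varepsilon\in(0,1)$ be given, and suppose that $\varphi(z,\rho)\ge p$ for some $z\ge0$. Then a randomized algorithm finds, with probability at least $2/3$, a point $z\ge0$ with*
$$\varphi\big(z,(1+\varepsilon)\rho\big)\ge p-\varepsilon.$$
*Its running time is polynomial in the encoding length of the input and in $1/\varepsilon$.*

Given positive lower and upper bounds on the optimal value $\rho^*$ of (1), one can run the algorithm on a geometric grid of values $\rho$ and test the outputs by sampling. This yields a pair with $\rho\le(1+\varepsilon)\rho^*$ and $\varphi(z,\rho)\ge p-\varepsilon$ in polynomial time. The case of a known matrix is $k=0$.

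**Theorem 3.** *Fix a rational $p\in(0,1)$. Under Assumption 1, and with $1/\varepsilon$ bounded by a polynomial in the input size, it is NP-hard to distinguish the cases*
$$\exists z\ge0:\ \varphi(z,\rho)\ge p\qquad\text{and}\qquad\forall z\ge0:\ \varphi\big(z,(1+\varepsilon)\rho\big)<p-2\varepsilon$$
*in each of the following settings:*

(a) *$p<1/2$, the matrix $M$ is known, and $q$ has identity covariance;*

(b) *$p$ is arbitrary, all uncertain data are independent, and each row of $M$ has at most one uncertain entry.*

Thus an algorithm as in Theorem 2 for either setting would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 2.3. Reduction to Few Bilinear Inequalities

For $C\in\mathbb R^{m\times N}$ and $x=(y,a)$, with $y\in\mathbb R^m$ and $a=(a_1,\dots,a_K)\in(\mathbb R^N)^K$, define
$$A(x):=\{\xi\in\mathbb R^N\mid C\xi\le y,\ a_i^\top\xi\le1\ (i=1,\dots,K)\},\qquad F(x):=\gamma(A(x)).$$
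In every dimension,
$$|F(y,a)-F(y,a')|\le\sum_i|a_i-a_i'|\le\sqrt K\,|a-a'|. \tag{2}$$
Indeed, let $a_i$ move with velocity $\dot a_i$ and put $t=1/|a_i|$. The hyperplane $a_i^\top\xi=1$ sweeps Gaussian mass at the rate
$$t\phi(t)\,\mathbb E\big[|\dot a_i^\top\xi|\ \big|\ a_i^\top\xi=1\big]\le t(t+1)\phi(t)\,|\dot a_i|\le|\dot a_i|.$$

**Theorem 4.** *Fix $p_0>1/2$ and $K\ge1$. Let the rows of the rational matrix $C$ have norms in $[1,2]$. Let $X\subseteq[-T,T]^{m+NK}$ be given as a projection of a rational polyhedron, and suppose that $\max_XF\ge p\ge p_0$. Then a randomized algorithm finds, with probability at least $2/3$, a point $x\in X$ with $F(x)\ge p-\varepsilon$. Its running time is polynomial in the encoding length, $T$, and $1/\varepsilon$.*

This theorem is proved in Section 6.

*Proof of Theorem 2.* Let the uncertain rows be among the first $k$. Write $q+Mz=w(z)+G(z)\xi$, where $w$ and $G$ are affine and the rows $G_i$ are constant for $i>k$. The function $g(z):=z^\top w(z)$ is convex. Put $\tau_0:=\Phi^{-1}(p_0)$, and let $s>0$ be a lower bound of polynomial encoding length on the singular values of $L$.

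If $z^*\ge0$ and $\varphi(z^*,\rho)\ge p$, then each single inequality holds with probability at least $p_0$. Hence
$$w_i(z^*)\ge\tau_0|G_i(z^*)|\ge\tau_0s,\qquad \rho-g(z^*)\ge\tau_0|G(z^*)^\top z^*|\ge\tau_0s|z^*|.$$
In particular, $0\le z_i^*w_i(z^*)\le g(z^*)\le\rho$ and $|z^*|\le\rho/(\tau_0s)$.

Let $\delta$ be a small constant multiple of $\varepsilon$. By enumerating polynomially many grid points, we may assume that we know $b_0\ge\delta\rho$ and $b_i,\zeta_i$ for $1\le i\le k$ such that
$$\rho\le g(z^*)+b_0\le(1+\delta)\rho,\qquad b_i\le w_i(z^*)\le(1+\delta)b_i,\qquad |z_i^*-\zeta_i|\le\delta^2\rho/b_i.$$
On a box containing all $z\ge 0$ with $|z|\le\rho/(\tau_0s)$, there is a convex function $\tilde g$ with $g-\delta\rho\le\tilde g\le g$ whose epigraph is a projection of a rational polyhedron of polynomial size. This follows from the polyhedral approximation of the second-order cone, whose size is polynomial in the dimension and the number of accurate digits (Ben-Tal and Nemirovski 2001; Kocuk 2021).

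Consider the points $z\ge0$ of this box with
$$\tilde g(z)+b_0\le(1+\delta)\rho,\qquad w_i(z)\ge b_i,\qquad|z_i-\zeta_i|\le\delta^2\rho/b_i\qquad(i\le k).$$
For $i>k$, choose $d_i>0$ such that $C_i:=-G_i/d_i$ has norm in $[1,2]$. Associate with $z$ the points $(y,a)$ given by $0\le y_i\le\min\{T,w_i(z)/d_i\}$ for $i>k$ and
$$a_i=-\frac{G_i(z)}{b_i}\quad(i\le k),\qquad a_{k+1}=\frac1{b_0}\Big(\sum_{i\le k}\zeta_iG_i(z)+\sum_{i>k}z_iG_i\Big).$$
Here $T\ge(2k+2)/\tau_0$ is polynomially bounded and satisfies $n\Phi(-T/2)\le\delta$. Let $X$ consist of the associated points whose entries lie in $[-T,T]$. By construction,
$$\big|a_{k+1}-G(z)^\top z/b_0\big|\le\delta\sum_{i\le k}|a_i|. \tag{3}$$

By (2) and (3), $z^*$ gives a point of $X$ with $F\ge p-O(\delta)$. Theorem 4, with $K=k+1$ and a slightly smaller $p_0$, finds such a point, and linear programming recovers an associated $z$. The $|a_i|$ are bounded by a constant at this point, because $F$ is bounded away from $1/2$. Using (2) and (3) again, we get $\varphi(z,(1+2\delta)\rho)\ge p-O(\delta)$. We select the best of the enumerated candidates by sampling and use repetition to reach the stated success probability. □

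In Sections 3–6 we assume without loss of generality that $p_0\le3/4$. We fix
$$\tfrac12<p_1<p_2<p_0,\qquad\tau:=\Phi^{-1}(p_1)\in(0,1).$$
A *constant* depends only on these levels and on $K$. By separation, a convex set of Gaussian measure at least $p_1$ contains the open ball of radius $\tau$ about the origin. In particular, $F(y,a)\ge p_1$ implies $|a|\le\sqrt K/\tau$.

## 3. Sections of Convex Sets

We use two classical inequalities for nonempty convex sets $A,B$ and $s\in[0,1]$. Ehrhard's inequality (Ehrhard 1983) states that
$$\Phi^{-1}\big(\gamma((1-s)A+sB)\big)\ge(1-s)\Phi^{-1}(\gamma(A))+s\,\Phi^{-1}(\gamma(B)).$$
Prékopa's inequality (Prékopa 1995) states that $\nu((1-s)A+sB)\ge\nu(A)^{1-s}\nu(B)^s$ whenever $\nu$ has a log-concave density.

For a convex set $A$, a subspace $E$, and $v\in E$, define
$$A_v:=\{\xi\in E^\perp\mid v+\xi\in A\},\qquad S_{A,E}(v):=\gamma(A_v).$$
Then $\Phi^{-1}\circ S_{A,E}$ and $\log S_{A,E}$ are concave, and $\int S_{A,E}\,d\gamma=\gamma(A)$.

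Part (a) of the next lemma is essentially known; compare Dadush et al. (2019) and Fogarty (2026). Part (b) describes the case of near equality.

**Lemma 5.** *Let $A$ be convex.*

(a) *If $\gamma(A)>1/2$, then $S_{A,E}(0)\ge\gamma(A)$ for every subspace $E$.*

(b) *For every $R>0$ there is $\theta>0$, independent of $A$ and the dimension, with the following property. If $\gamma(A)\ge p_2$ and $S_{A,\mathbb Ru}(0)\le\gamma(A)+\theta$ for all $u\in E$, then $S_{A,E}(v)\ge p_1$ for all $v\in E$ with $|v|\le R$.*

*Proof.* (a) Put $h=\Phi^{-1}\circ S_{A,E}$ and $h_0=h(0)$. We may assume $h_0<\infty$. Since the origin is interior to $A$, there is $c$ with $h(v)\le h_0+c^\top v$ for all $v$. Therefore
$$\tfrac12<\gamma(A)\le\int\Phi(h_0+c^\top v)\,d\gamma(v)=\Phi\Big(h_0\big/\sqrt{1+|c|^2}\Big).$$
It follows that $h_0>0$ and $\gamma(A)\le\Phi(h_0)$.

(b) First let $E$ be a line, identified with $\mathbb R$, and write $S=S_{A,E}$. Suppose that $S(v)<p_1$ for some $v\in(0,R]$; negative $v$ are treated symmetrically. Since $S(0)\ge p_2$, concavity gives $S<p_1$ on $[R,\infty)$. Hence $\gamma(A)\le1-c_0$ with $c_0=(1-p_1)\Phi(-R)$. If $\theta\le c_0/2$, then $h_0$ lies in the compact interval $[\Phi^{-1}(p_2),\Phi^{-1}(1-c_0/2)]$. The estimate in (a) improves to
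$$S(0)-\gamma(A)\ge\Big[\Phi(h_0)-\Phi\Big(\frac{h_0}{\sqrt{1+c^2}}\Big)\Big]+\int_R^\infty\big(\Phi(h_0+cv)-p_1\big)_+\,d\gamma(v).$$
The integral is bounded away from zero for small $|c|$, and the bracket is bounded away from zero for all other $c$. This is a contradiction if $\theta$ is small.

For general $E$ and $0\ne v\in E$, apply this result to the line $\mathbb Rv$. Then apply (a) to the resulting section in $v^\perp$ and the subspace $E\cap v^\perp$. The case $v=0$ follows from (a). □

For $u\in\mathbb R^N$, let
$$\sigma(x,u):=S_{A(x),\mathbb Ru}(0)$$
be the measure of the central section of $A(x)$ orthogonal to $u$. In particular, $\sigma(x,0)=F(x)$. We regard $\sigma(x,u)-F(x)$ as the influence of the direction $u$. Inequality (2) also holds for $\sigma(\cdot,u)$, since this is a function of the same type as $F$ on the space $u^\perp$.

## 4. Concavity of the Probability Function

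The first step is a consequence of Ehrhard's inequality that survives perturbations of the density.

**Lemma 6.** *There is a constant $\kappa>0$ with the following property. Let $\nu=(1-\psi)\gamma$ on $\mathbb R^d$, where $|\psi|$, $|\nabla\psi|$, and the operator norm of $\nabla^2\psi$ are at most $\kappa$. If $A,B$ are convex and $\gamma(A),\gamma(B)\ge p_1$, then*
$$\nu\Big(\frac{A+B}2\Big)\ge\frac{\nu(A)+\nu(B)}2.$$

*Proof.* Put $A'=A\cap B$ and $B'=\operatorname{conv}(A\cup B)$. Then $A'+B'\subseteq A+B$ and $\nu(A')+\nu(B')\ge\nu(A)+\nu(B)$. So it suffices to show that
$$D(\nu):=\nu\Big(\frac{A'+B'}2\Big)-\frac{\nu(A')+\nu(B')}2\ge0.$$
We have $A'\subseteq B'$ and $\gamma(A')+\gamma(B')\ge2p_1$. With $\Delta:=\gamma(B'\setminus A')$, we claim that
$$D(\gamma)\ge\tfrac14\tanh(\tau)\,\Delta^2. \tag{4}$$
If $\gamma(B')=1$, then $B'=\mathbb R^d$ and $D(\gamma)=\Delta/2$. Otherwise write $\gamma(A')=\Phi(c-e)$ and $\gamma(B')=\Phi(c+e)$. Then $c>0$, and hence $\Phi(c)\ge(\Phi(c-e)+\Phi(c+e))/2\ge p_1$. Thus $c\ge\tau$.

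Put $\Delta(s)=\Phi(c+s)-\Phi(c-s)\le\min\{s,1\}$. Ehrhard's inequality gives
$$D(\gamma)\ge\frac12\int_0^e\big(\phi(c-s)-\phi(c+s)\big)\,ds=\frac12\int_0^e\tanh(cs)\,\Delta'(s)\,ds.$$
Since $\tanh(cs)\ge\tanh(\tau\Delta(s))\ge\tanh(\tau)\Delta(s)$, this proves (4).

Now let $\omega=\tanh(\tau)/24$ and $\kappa=\omega/4$. Write $\nu=(1-\omega)\gamma+\omega\nu'$ with $\nu'=(1-\psi/\omega)\gamma$. The factor $1-\psi/\omega$ lies in $[3/4,5/4]$, and the Hessian of its logarithm is at most $I/3$. Thus $\nu'$ has a log-concave density, and Prékopa's inequality yields
$$D(\nu')\ge-\frac12\Big(\sqrt{\nu'(B')}-\sqrt{\nu'(A')}\Big)^2\ge-\frac{\nu'(B'\setminus A')^2}{2\nu'(B')}\ge-3\Delta^2.$$
Together with (4), this gives $D(\nu)\ge0$. □

**Theorem 7.** *There is a constant $\theta>0$ with the following property. Let $x^j=(y^j,a^j)$ for $j=0,1$, and let $E$ be the span of the vectors $a_i^1-a_i^0$. Suppose that*
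$$F(x^j)\ge p_2,\qquad\sigma(x^j,u)\le F(x^j)+\theta\qquad(u\in E,\ j=0,1).$$
*Then the midpoint $x^{1/2}$ satisfies $F(x^{1/2})\ge(F(x^0)+F(x^1))/2$.*

*Proof.* We choose a large constant $R$ in Step 4 and take $\theta$ from Lemma 5(b). Thus $S_{A(x^j),E}(v)\ge p_1$ for $|v|\le R$.

*Step 1: reduction of the dimension.* Let $W\supseteq E$ be the span of all $a_i^0$ and $a_i^1$. For $s\in\{0,\frac12,1\}$, put $P^s=\{\xi\mid C\xi\le y^s\}$ and
$$Q^s=\{(w,\zeta)\in W\times\mathbb R\mid\Phi(\zeta)<S_{P^s,W}(w)\},\qquad B^s=\{(w,\zeta)\in Q^s\mid(a_i^s)^\top w\le1\ \ \forall i\}.$$
By Ehrhard's inequality, these sets are convex and $Q^{1/2}\supseteq(Q^0+Q^1)/2$. By Fubini's theorem, $\gamma(B^s)=F(x^s)$ and $S_{B^s,E}=S_{A(x^s),E}$.

We now work in $W\times\mathbb R$, which has dimension $d\le2K+1$ and standard Gaussian density $\phi_d$. Define
$$\mathcal D(f):=\int_{B^{1/2}}f-\frac12\int_{B^0}f-\frac12\int_{B^1}f.$$
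We must show that $\mathcal D(\phi_d)\ge0$. We do so by splitting $\phi_d$ into a part treated along rays and a part treated on sections.

*Step 2: rays.* Let $r^s\in(0,\infty]$ be the radial function of $B^s$ in a unit direction $e$. Then $r^0,r^1\ge\tau$ and
$$\frac1{r^{1/2}}\le\frac12\Big(\frac1{r^0}+\frac1{r^1}\Big).$$
For the sets $Q^s$, this follows from the inclusion in Step 1. For each half-space, the reciprocal radial function is $((a_i^s)^\top e)_+$, which is convex in $s$. Taking maxima preserves the inequality.

Suppose that $f\ge0$ is integrable and that
$$r\mapsto r^{d+1}f(re)\ \text{ is nonincreasing on }[\tau,\infty)\text{ for every unit vector }e. \tag{5}$$
Then $t\mapsto\int_0^{1/t}r^{d-1}f(re)\,dr$ is nonincreasing and concave on $[0,1/\tau]$, since its derivative is $-r^{d+1}f(re)$ at $r=1/t$. Integration over $e$ gives $\mathcal D(f)\ge0$.

*Step 3: splitting the density.* Put $r_d=\sqrt{2d+2}$. Fix a smooth function $b\ge0$ on $[0,\infty)$ that is constant near $0$, vanishes on $[r_d+1,\infty)$, and satisfies
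$$\big(r^{d+1}e^{-r^2/2}b(r)\big)'\le\begin{cases}-(d+1)r^d,&\tau\le r\le r_d,\\0,&r\ge r_d.\end{cases}$$
Let $\omega=e^{-R^2/4}$, let $v$ denote the component of $\xi$ in $E$, and set
$$\chi(v)=\min\{1,\omega e^{|v|^2/4}\},\qquad f(\xi)=\big(\chi(v)+\omega b(|\xi|)\big)\phi_d(\xi).$$
Along each ray, $\chi e^{-r^2/4}$ is nonincreasing and at most $\omega$. The derivative of $r^{d+1}e^{-r^2/4}$ is at most $(d+1)r^d$, and it is nonpositive for $r\ge r_d$. Hence $f$ satisfies (5), and $\mathcal D(f)\ge0$.

*Step 4: sections.* The linear forms $a_i^0$ and $a_i^1$ agree on $E^\perp$. Therefore
$$B_v^{1/2}\supseteq(B_v^0+B_v^1)/2\qquad(v\in E).$$
Consider $\phi_d-f=(1-\chi(v)-\omega b(|\xi|))\phi_d$ on the section at $v$, with $R>r_d+1$.

- If $|v|\ge R$, it vanishes.
- If $r_d+1\le|v|<R$, it is a positive multiple of the Gaussian density.
- If $|v|<r_d+1$, it is a positive multiple of the Gaussian density times $1-\psi$, where $\psi=\omega b(|\xi|)/(1-\chi(v))$.

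For a sufficiently large constant $R$, the function $\psi$ satisfies the bounds of Lemma 6. In the last two cases, $\gamma(B_v^0),\gamma(B_v^1)\ge p_1$. Applying Lemma 6 to each section and integrating over $v$ gives $\mathcal D(\phi_d-f)\ge0$. □

## 5. Affine Majorants

To use Theorem 7, we need to bound the influences at points that we do not know. The next results do this by means of data computed at a single reference point. Fix positive constants
$$\eta\le\tfrac1{100}\min\{\theta,\ p_0-p_2,\ p_2-p_1\},\qquad\beta:=\tfrac18\,\gamma\big(\{\xi\in\mathbb R^K\mid|\xi|\le\tau/\sqrt K\}\big).$$

**Lemma 8.** *There is a constant $J$ with the following property. If $F(\bar x)\ge\beta$, then one can compute, by sampling and in polynomial time, a subspace $U$ with $\dim U\le J$ such that*
$$\int_E\sqrt{S_{A(\bar x),E}(2v)}\,d\gamma(v)\ge e^{-\eta/2}\sqrt{F(\bar x)} \tag{6}$$
*for every subspace $E\perp U$ with $\dim E\le K+1$.*

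*Proof.* We first claim that there is a constant $\delta>0$ with the following property. Let $f$ be log-concave on $\mathbb R^l$, where $l\le K+1$. If $f\gamma$ is a probability measure whose mean and second moment matrix are within $\delta$ of $0$ and $I$, then $\int\sqrt{f(2v)}\,d\gamma(v)\ge e^{-\eta/2}$.

Otherwise, take counterexamples $f_j$ in a fixed dimension with $\delta\to0$. Log-concave densities with such moments have a common exponentially decaying envelope, and a subsequence converges almost everywhere; see, e.g., Cule and Samworth (2010) for the convergence. The limit is a probability measure $f\gamma$ with $f$ log-concave, mean $0$, and second moment matrix $I$.

Each one-dimensional marginal of the limit has a density $\tilde f\phi$ with $\tilde f$ log-concave. The set $\{\tilde f>1\}$ is an interval, so there is a nonzero polynomial $P$ of degree at most two with $(\tilde f-1)P\ge0$. The moment conditions give $\int(\tilde f-1)P\,d\gamma=0$, and hence $\tilde f=1$ almost everywhere. All marginals are therefore standard Gaussian, so $f=1$ almost everywhere. Fatou's lemma now gives a contradiction, which proves the claim.

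Put $c=\mathbb E[\xi\mid\xi\in A(\bar x)]$ and $V=\mathbb E[\xi\xi^\top-I\mid\xi\in A(\bar x)]$. The Cauchy–Schwarz inequality gives
$$|V|^2=\mathbb E\big[\xi^\top V\xi-\operatorname{tr}V\ \big|\ \xi\in A(\bar x)\big]\le\sqrt{2/\beta}\,|V|.$$
Estimate $c$ and $V$ by $\hat c$ and $\hat V$ with errors at most $\delta/3$. Let $U$ be spanned by $\hat c$ and the eigenvectors of $\hat V$ whose eigenvalues exceed $\delta/3$ in absolute value. The bound on the Frobenius norm $|V|$ bounds $\dim U$ by a constant. For $E\perp U$, the claim applies to $f=S_{A(\bar x),E}/F(\bar x)$ and yields (6). □

Let $P_U$ be the orthogonal projection onto $U$, applied to each $a_i$. By Prékopa's inequality, $\log F(\cdot,\bar a)$ is concave. The next proposition shows that its tangents remain approximate upper bounds when $a$ moves arbitrarily far in directions orthogonal to $U$. They even bound the central sections.

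**Proposition 9.** *Let $\bar x=(\bar y,\bar a)$ and $U$ be as in Lemma 8. Let $\ell\ge\log F(\cdot,\bar a)$ be affine with equality at $\bar y$. If $x=(y,a)$ satisfies $F(x)\ge p_2$ and $|P_U(a-\bar a)|\le\eta/\sqrt K$, then*
$$\sigma(x,u)\le e^{\ell(y)+\eta}+\eta\qquad\text{for all }u\perp U.$$

*Proof.* Put $a'=a-P_U(a-\bar a)$ and $x'=(y,a')$. By (2), $F(x')>1/2$ and $\sigma(x,u)\le\sigma(x',u)+\eta$.

Let $E$ be the span of $u$ and the vectors $a_i'-\bar a_i$. Then $E\perp U$ and $\dim E\le K+1$. Put $B=A(x')\cap E^\perp$. Lemma 5(a), applied first in $\mathbb R^N$ and then in $u^\perp$, shows that $B$ has measure at least $\sigma(x',u)$ in $E^\perp$.

The forms $a_i'$ and $\bar a_i$ agree on $E^\perp$, so $B\subseteq A(y,\bar a)$. Consequently, the section of $A((y+\bar y)/2,\bar a)$ at $v\in E$ contains $(A(\bar x)_{2v}+B)/2$. Prékopa's inequality and (6) give
$$F\Big(\frac{y+\bar y}2,\bar a\Big)\ge\int_E\sqrt{S_{A(\bar x),E}(2v)\,\sigma(x',u)}\,d\gamma(v)\ge e^{-\eta/2}\sqrt{F(\bar x)\,\sigma(x',u)}.$$
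The left-hand side is at most $e^{(\ell(y)+\ell(\bar y))/2}=\sqrt{F(\bar x)e^{\ell(y)}}$. Hence $\sigma(x',u)\le e^{\ell(y)+\eta}$. □

## 6. The Approximation Scheme

In this section, "polynomial" refers to the quantities in Theorem 4. We make polynomially many estimates by sampling, each with inverse polynomial accuracy. With polynomially many samples, all of them are correct with probability at least $2/3$, and we argue on this event. The tolerances leave room for rounding samples and eigenvectors to polynomially many digits.

### 6.1. Local Ascent

We call an instance *regular* if, for all $(y,a)\in X$, the covariance matrix of $(C\xi,a_1^\top\xi,\dots,a_K^\top\xi)$ has eigenvalues bounded below by an inverse polynomial. Differentiating the Gaussian density then shows that the first and second derivatives of $F$ are polynomially bounded for these $a$ and all $y$. Thus $F$ and $\nabla F$ can be estimated by sampling and finite differences.

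We use the method of Frank and Wolfe (1956) in the following form and call it *ascent*. Let $Y$ be a compact convex set of polynomial diameter over which linear functions can be approximately maximized. Given $x^0\in Y$ and a tolerance $e\in(0,1)$, ascent finds $x\in Y$ with
$$F(x)\ge F(x^0),\qquad\nabla F(x)^\top(x'-x)\le e\quad\text{for all }x'\in Y. \tag{7}$$

In each iteration, estimate the linear function in (7) within $e/8$ on $Y$, and maximize the estimate within $e/8$. If the value found is at most $e/2$, stop. Otherwise move the fraction $e/(4H)$ of the way to the maximizer, where $H\ge1$ bounds the second derivatives along segments in $Y$. Each step increases $F$ by at least $e^2/(16H)$. Hence the number of steps is polynomial for an inverse polynomial $e$. No concavity is needed here.

### 6.2. Covering by Cells

Fix a rational constant $0<\varrho\le\eta/(3K\sqrt J)$.

**Proposition 10.** *Given a regular instance and $\lambda\in[p_2,1]$, one can compute in randomized polynomial time either a point $x\in X$ with $F(x)\ge\lambda$, or a list of pairs $(Z,U)$ whose length is bounded by a constant. Each cell $Z$ is the intersection of $X$ with a polyhedron, each $U$ is a subspace of dimension at most $J$, and the following hold.*

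(a) *If $x\in Z$, $F(x)\ge p_2$, and $u\perp U$, then $\sigma(x,u)\le\lambda+14\eta$. In particular, $F(x)\le\lambda+14\eta$.*

(b) *If $(y,a)\in X$ and $F(y,a)\ge p_2$, then some cell contains all $(y,a')\in X$ with $|a'-a|\le\varrho$.*

*Proof.* We build a tree of polytopes with root $X$. A node $X'$ is processed as follows.

*Step 1: the shortest $a$.* Compute the point $\bar a$ of least norm in the projection of $X'$ onto the $a$-variables. Discard the node if it is empty or if $|\bar a|>\sqrt K/\tau$. Otherwise put $X''=\{(y,a)\in X'\mid|a-\bar a|\le\varrho\}$, and let $Y$ be its projection onto the $y$-variables. Linear optimization over $Y$ is a convex program with a known point at the center of the ball constraint.

*Step 2: a reference point.* We maximize $y\mapsto F(y+t\mathbf 1,\bar a)$ over $Y$ by ascent with tolerance $\beta\eta$, for a decreasing sequence of values $t\ge0$. The half-spaces defined by $\bar a$ have an intersection of measure at least $8\beta$. So for a polynomially large initial $t$, the function is at least $7\beta$ on $Y$.

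Decrease $t$ in inverse polynomial steps that change the function by at most $\beta/2$. Start each ascent from the previous result, and estimate its final value within $\min\{\eta,\beta/2\}$. Stop when $t=0$ or the estimate is below $2\beta$.

Let $y$ be the last point, and put $\bar y=y+t\mathbf 1$ and $\bar x=(\bar y,\bar a)$. Then $F(\bar x)\ge\beta$. Let $\ell$ be the tangent of $\log F(\cdot,\bar a)$ at $\bar y$. Since $\nabla\ell\ge0$, (7) gives
$$\ell\le\log F(\bar x)+\eta\quad\text{on }Y.$$
If the last estimate exceeds $\lambda+2\eta$, then $t=0$. By (2), a point of $X''$ with first component $y$ then has $F\ge\lambda$, and we return it. Otherwise $F(\bar x)\le\lambda+3\eta$, and so $\ell\le\log\lambda+7\eta$ on $Y$.

*Step 3: a cell and the children.* Compute $U$ from Lemma 8, with an orthonormal basis $(e_j)$. Compute an affine function $\hat\ell$ with $|\hat\ell-\ell|\le\eta$ on $X$. Record $U$ and the cell
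$$Z=\big\{(y,a)\in X\ \big|\ \hat\ell(y)\le\log\lambda+9\eta,\ \ |e_j^\top(a_i-\bar a_i)|\le2\varrho\ \ \forall i,j\big\}.$$
Create at most $1+2KJ$ children of $X'$ by adding one of the inequalities
$$\hat\ell(y)\ge\log\lambda+9\eta,\qquad\pm e_j^\top(a_i-\bar a_i)\ge\varrho.$$

*Size of the tree.* Every point of a child satisfies $|a-\bar a|\ge\varrho$. For the first child, this holds because $\hat\ell\le\log\lambda+8\eta$ on $X''$. Since $\bar a$ has least norm,
$$|a|^2\ge|\bar a|^2+|a-\bar a|^2\ge|\bar a|^2+\varrho^2.$$
Hence the depth is at most $1+K/(\tau\varrho)^2$, and the tree has bounded size.

*Properties of the cells.* On $Z$ we have $|P_U(a-\bar a)|\le2\varrho\sqrt{KJ}\le\eta/\sqrt K$ and $\ell\le\log\lambda+10\eta$. Proposition 9 gives $\sigma(x,u)\le\lambda e^{11\eta}+\eta\le\lambda+14\eta$, which is (a).

A point as in (b) satisfies $|a|\le\sqrt K/\tau$, so it lies in no discarded node. Take a deepest node that contains it. The point lies in none of the children, and therefore the cell of this node has the property in (b). □

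### 6.3. Proof of Theorem 4

We may assume $\varepsilon\le\eta$. We first make the instance regular. Put $r=\varepsilon/(10(m+K))$. Add the term $r\zeta$ to the left-hand side of each of the $m+K$ random inequalities, using a new independent standard Gaussian variable $\zeta$ for each. This gives a function of the same type in dimension $N+m+K$, and it changes $F$ by at most $\varepsilon/10$.

Next, enlarge $X$ by adding a centered cube in the $a$-variables. Choose the cube inside the ball of radius $r/2$, and let $r'\le\varrho$ be an inverse polynomial such that it contains the ball of radius $r'$. All eigenvalues of the covariance matrices are now at least $r^2/4$, so the new instance is regular. By (2), the values of $F$ at corresponding points of the two instances differ by at most $\varepsilon/5$.

Put $\lambda=p-\varepsilon/5$. The new instance has a point $(y^*,a^*)$ such that
$$(y^*,a)\in X\quad\text{and}\quad F(y^*,a)\ge\lambda\qquad\text{whenever }|a-a^*|\le r'. \tag{8}$$
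It suffices to find a point with $F\ge\lambda-\varepsilon/5$.

Apply Proposition 10 at level $\lambda$. If it returns a point, we are done. Otherwise, consider each pair $(Z,U)$ and each point $\alpha$ of an $r'$-net of the ball of radius $\sqrt K/\tau$ in $U^K$. Define
$$X_\alpha:=\{(y,a)\in Z\mid P_Ua=\alpha\}.$$
There are polynomially many such sets, because $\dim U^K\le KJ$ is bounded by a constant. By (8) and Proposition 10(b), one of them contains a point $x^*$ with $F(x^*)\ge\lambda$. We process all of them and analyze this one.

Apply Proposition 10 to $X_\alpha$ at level $\lambda-15\eta\ge p_2$. It cannot return a list of cells, since $x^*$ would lie in one of them and satisfy $F(x^*)\le\lambda-\eta$. Hence it returns a point $x^0$ of
$$\Omega:=\{x\in X_\alpha\mid F(x)\ge\lambda-15\eta\}.$$

For any two points of $\Omega$, the differences of their vectors $a_i$ are orthogonal to $U$. Property (a) of the cell $Z$ gives
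$$\sigma(x,u)-F(x)\le29\eta\le\theta\qquad(x\in\Omega,\ u\perp U).$$
Thus Theorem 7 applies to any two points of $\Omega$. Since $F$ is continuous, $\Omega$ is convex and $F$ is concave on $\Omega$.

Finally, run ascent on $X_\alpha$ from $x^0$ with tolerance $\varepsilon/10$. Its result $x$ lies in $\Omega$, and concavity gives
$$\lambda\le F(x^*)\le F(x)+\nabla F(x)^\top(x^*-x)\le F(x)+\varepsilon/10.$$
We select the best of all results by sampling, with a loss of at most $\varepsilon/10$, and return a corresponding point of the original instance. □

## 7. Hardness

We prove Theorem 3 by reductions from 3-SAT. In this section, $n$ is the number of Boolean variables. We assume that $n$ is large and that there are $O(n^3)$ clauses. Constants may depend on $p$. Put $\varepsilon=n^{-4}$ and $T=\lceil5\sqrt{\log n}\rceil$, so that $\Phi(-T)\le n^{-12}$. Irrational data are rounded to accuracy $n^{-9}$.

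### 7.1. The Common Construction

We use
$$z=(u,v),\qquad\bar M=\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix}.$$
This matrix is skew-symmetric and hence positive semidefinite. The components of $q$ are independent with variance one, and those in the upper block have mean $T$. The lower rows of $q+Mz$ do not involve $v$. We specify them directly, writing $\xi_j$ for their noise.

To *enforce* an affine inequality $c(u)\ge0$, we include the lower row
$$T+n^{10}c(u)+\xi_j.$$
If $c(u)\ge0$, this row is negative with probability at most $n^{-12}$. If it is nonnegative with probability at least $p/2$, then $c(u)\ge-n^{-9}$.

The vector $u$ has a component $u_l$ for each literal $l$. For a scale $\omega$ specified below, we enforce
$$u_l+u_{\bar l}=\omega\ \text{ for each variable},\qquad\sum_{l\in c}u_l\ge\omega\ \text{ for each clause }c. \tag{9}$$
Suppose that the formula is unsatisfiable and that (9) holds up to errors $o(\omega)$. Then some variable satisfies
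$$u_l\ge\omega/4\quad\text{and}\quad u_{\bar l}\ge\omega/4. \tag{10}$$
Otherwise, making the literals with $u_l\ge\omega/4$ true would satisfy every clause.

### 7.2. Levels Below One Half

*Proof of Theorem 3(a).* Let $M=\bar M$. Add a component $u_0$ to $u$, and enforce $u_0\le1$ and (9) with $\omega=u_0/n$. Choose an integer $m$ with $\Phi(-m)<p/2$, and define $\pi$, $Y$, $t$, and $s$ by
$$\pi=p+\tfrac12,\qquad\Phi(Y)^n=\pi,\qquad\pi\Phi(t)=p,\qquad s=\sqrt{1+1/n}.$$
Since $p<1/2$, the constant $t$ is negative. Add $n$ lower rows
$$m+(Y-m)u_0+\xi_j, \tag{11}$$
and put $\rho=2T+ts+n^{-3}$. Every component of $\mathbb Eq$ is at least $m$, because all enforced inequalities hold at $u=0$. Moreover, $z^\top(q+Mz)=z^\top q$.

Suppose that the formula is satisfiable. Take $v=0$, $u_0=1$, and $u_l=1/n$ for the true literals, with all other components zero. Then $z^\top q\sim\mathcal N(2T,s^2)$ is independent of the rows (11). Hence
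$$\varphi(z,\rho)\ge\pi\Phi(t+n^{-3}/s)-O(n^{-8})\ge p.$$

Now suppose that the formula is unsatisfiable and that $\varphi(z,\rho')\ge p-2\varepsilon$ for some $z\ge0$, where $\rho'=(1+\varepsilon)\rho$. Put $d=1-u_0\ge-n^{-9}$. The event that the rows (11) are nonnegative is increasing in $q$, and the event $z^\top q\le\rho'$ is decreasing. For independent coordinates, such events are nonpositively correlated (Harris 1960). Therefore
$$\varphi(z,\rho')\le\Phi\big(Y-(Y-m)d\big)^n\;\mathbb P(z^\top q\le\rho'). \tag{12}$$

By concavity of $\log\Phi$, the logarithm of the first factor is at most $\log\pi-\kappa_nd+O(n^{-8})$, where
$$\kappa_n=n(Y-m)\phi(Y)/\Phi(Y)=\Theta(\log n).$$
Here we used $n\Phi(-Y)\to\log(1/\pi)$ and $Y^2\sim2\log n$. It follows that $|d|=O(1/\log n)$.

Write the second factor as $\Phi(t')$, so that $t'>-m$. Since $|z|\le|u|+|v|$,
$$\rho'-T\|u\|_1\ge t'|z|+m|v|\ge t'|u|.$$
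The enforced inequalities and (10) give
$$\|u\|_1\ge2u_0-n^{-8},\qquad u_0^2\le|u|^2\le u_0^2\Big(1+\frac1n-\frac1{3n^2}\Big).$$
Consequently,
$$t'\le\frac{ts+O(T|d|+n^{-3})}{|u|/u_0}\le t-cn^{-2}+O(T|d|)$$
for a constant $c>0$. The last step uses that the numerator is negative, since $T|d|\to0$.

Inserting these bounds in (12) and using concavity of $\log\Phi$ again, we obtain
$$\log\varphi(z,\rho')\le\log p-\kappa_nd+O(T|d|)-c'n^{-2}$$
for a constant $c'>0$. For $d\ge0$, the two terms containing $d$ have a nonpositive sum, because $T=o(\kappa_n)$. For $d<0$, they are $O(n^{-8})$. Thus $\varphi(z,\rho')\le p-\Omega(n^{-2})$, which is a contradiction. □

### 7.3. Many Uncertain Rows

*Proof of Theorem 3(b).* Enforce (9) with $\omega=1$. Define $Y$ by $\Phi(Y)^n=p+n^{-2}$. For each literal, add the lower row
$$T+\xi_l+n^{10}(Y+\xi_l')u_l,$$
where the $\xi_l'$ are new independent standard Gaussian variables. These rows contain the only uncertain entries of $M$, and the upper block is defined from their means. Put $\rho=2Tn$.

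If the formula is satisfiable, let $u$ be the indicator vector of the true literals and let $v=0$. The row of a true literal is nonnegative with probability at least $\Phi(Y)-O(n^{-9})$. All other conditions, including $z^\top(q+Mz)\le\rho$, fail with total probability $O(n^{-9})$. Hence $\varphi(z,\rho)\ge p$.

If the formula is unsatisfiable and $\varphi(z,(1+\varepsilon)\rho)\ge p/2$, then (9) and (10) show that at least $n+1$ literals satisfy $u_l\ge1/4$. Their rows are independent, and each is nonnegative with probability at most $\Phi(Y)+O(n^{-9})$. Therefore
$$\varphi\big(z,(1+\varepsilon)\rho\big)\le(p+n^{-2})^{1+1/n}+O(n^{-8})\le p-\Omega(1/n).\qquad\square$$

## 8. Conclusion

For monotone LCPs with Gaussian data and a fixed number of uncertain matrix rows, the joint chance-constrained model has a fully polynomial randomized approximation scheme at every fixed level above $1/2$. The same approximation task is NP-hard at every fixed level below $1/2$. Convexity does not mark this boundary, since it can fail on both sides.

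The result classifies the complexity and does not provide a practical method. The degree of the running time depends on $p_0$ and $k$ through constants that we obtained partly by compactness. The level $p=1/2$ itself remains open, as does the extension to other elliptical distributions.
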